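\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\c}{\mathfrak{c}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\trel}{\tau_{\mathrm{rel}}}
\newcommand{\scen}[1]{(\mathsf{si}_{#1})}

\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Lifted Markov Chains with Checkpoints:\\
How Much Invariance Prevents a Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apers, Ticozzi and Sarlette proved that a lifted Markov chain gives no
speedup if it must mix from every initialization and keep the target
marginal invariant at every step. We retain the first requirement and
impose the second only at selected times, called \emph{checkpoints}. If
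all times from $k$ on are checkpoints, then, up to a fixed slack in
accuracy, the lift saves at most an \emph{additive} $O(k^2\log 2K)$ steps
over the ordinary chain with the same ergodic flows. Here $K$ measures the
growth of balls of radius $k$. For any fixed nonempty set of checkpoints,
we determine the largest ratio between the relaxation time of that
ordinary chain and the marginal mixing time of the lift: in the limit of
large mixing times, its order is the \emph{greatest common divisor} of the
checkpoints. The upper bound holds on every graph. The matching examples
have non-reversible ergodic flows on complete graphs. On the $N$-cycle
with uniform target, invariance from time $k\le N/250$ on forces order
$N^2$ steps, while invariance from time $N$ on permits exact mixing in $N$
steps.
\end{abstract}

\section{Introduction}

A random walk needs order $N^2$ steps to mix on a cycle of length $N$,
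while a walk that remembers its direction needs only order $N$
\cite{dhn}. Lifted Markov chains \cite{clp} extend this use of memory to
arbitrary graphs. Apers, Ticozzi and Sarlette \cite{ats} classified the
design constraints under which it can help, and found one pair that
removes every advantage. Suppose that the memory cannot be initialized,
and that a walker distributed according to the target $\pi$ must remain
so. Then its distribution evolves exactly as under an ordinary Markov
chain \cite[Theorem~1]{ats}.

Invariance at every step is more than a user typically needs. Only the
distribution at the times when samples are read matters. It is therefore
natural to tolerate a transient of $k$ steps, or to request invariance
only once every $k$ steps. One might expect either relaxation to buy a
factor $k$ on the cycle, since a walker that holds its direction for $k$
steps diffuses $k$ times faster.

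In this work we determine how far the theorem of \cite{ats} extends. After
presenting the model in Section~\ref{sec:lifts}, and the new scenarios and
previous work in Section~\ref{sec:scenarios}, we prove the following.

In Section~\ref{sec:delay} we show that a transient buys only an
\emph{additive} gain. The lift shadows the ordinary chain $P$ that has the
same ergodic flows: the squared distances between the two evolutions have
a sum controlled by $(k-1)^2$ times the initial relative entropy. The case
$k=1$ is the theorem of \cite{ats}. For uniform targets on graphs of
bounded degree, and a fixed slack in accuracy, the number of steps saved
is bounded independently of the size of the graph.

In Section~\ref{sec:general} we treat arbitrary sets of checkpoints. In
terms of the relaxation time of $P$, a gap of $g$ steps between
checkpoints is worth $O(g^2)$ steps of $P$. Since checkpoints are closed
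under addition, the speedup for large mixing times is at most of the order
of their greatest common divisor $d$. Two coprime checkpoints thus leave
only a constant factor. We then construct lifts that gain a factor of
order $d$ over their induced chains. This gain is relative to prescribed,
non-reversible ergodic flows. It does not come from holding a direction:
for rotation-invariant lifts of the cycle, a single checkpoint
$k\le N/9$ already forces order $N^2$ steps.

Section~\ref{sec:summary} collects the bounds and the questions that
remain open. Auxiliary estimates are proved in the Appendix.

\section{Lifted Dynamics and their Induced Chains}\label{sec:lifts}

We follow the conventions of \cite{ats}. Let $\G$ be a connected
undirected graph on a set $\V$ of $N\ge2$ nodes, with staying in place
allowed, and let $\pi$ be a strictly positive distribution on $\V$.
Distributions are column vectors, stochastic matrices have unit column
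sums, $e_i$ is the point mass at $i$, and $\dag$ denotes transposition.

A \emph{lifted Markov chain} consists of a finite set $\hat\V$, a
surjection $\c:\hat\V\to\V$ and a stochastic matrix $A$ on $\hat\V$ whose
transitions project to edges or loops of $\G$. Writing $C$ for the matrix
that sums over the fibers of $\c$, its state and marginal are
\[ x(t)=A^tx(0),\qquad p(t)=Cx(t). \]
\emph{Throughout the paper we assume that $p(t)\to\pi$ for every
distribution $x(0)$ on $\hat\V$.} This is scenario $(\mathsf{s})$ of
\cite{ats}. We assume neither irreducibility nor convergence of $x(t)$,
and the size of $\hat\V$ is unrestricted.

Fix any stationary distribution $\hat\pi$ of $A$. By our assumption,
$C\hat\pi=\pi$. Define $F_{v,i}=\hat\pi_v/\pi_i$ if $\c(v)=i$ and
$F_{v,i}=0$ otherwise, so that $CF=I$ and $F\pi=\hat\pi$. We set
\[ R_t=CA^tF,\qquad P=R_1 . \]
These matrices are stochastic and fix $\pi$. The matrix $P$ is the
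\emph{induced chain}: it respects $\G$ and has the same ergodic flows as
the lift. A lower bound in terms of $P$ therefore applies when ergodic
flows are prescribed. When they are not, it gives a lower bound in terms
of the best non-lifted chain on $\G$.

For complex functions on $\V$ we write
$\langle f,g\rangle=\sum_i\pi_if_i\overline{g_i}$, with norm $\|f\|$. A
stochastic matrix $R$ fixing $\pi$ acts on functions through $R^\dag$ and
through the adjoint $\check Rf=R(\pi f)/\pi$, with entrywise product and
quotient. Both are contractions. We denote by $\|R\|_0$ their common norm
on functions of mean zero.

Finally, $(X_t)$ denotes the projection to $\V$ of the lifted chain
started from $\hat\pi$. This process is stationary, though in general not
Markov, and
\begin{equation}\label{eq:cond}
\EE[f(X_s)\mid X_{s+t}]=(\check R_tf)(X_{s+t}).
\end{equation}

\section{Mixing time and invariance scenarios}\label{sec:scenarios}

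\subsection{Mixing and relaxation times}

The \emph{marginal mixing time} $\tau_M(\epsilon)$ is the first time from
which $\|p(t)-\pi\|_{TV}\le\epsilon$ holds permanently, for every $x(0)$.
We write $\tau_P(\epsilon)$ for the mixing time of $P$, and omit the
argument when $\epsilon=1/4$. The \emph{relaxation time} of $P$ is
\[ \trel(P)=\min\{t:\|P^t\|_0\le 1/2\}. \]
For reversible $P$ it has the order of the inverse absolute spectral gap.
For every $P$, Lemma~\ref{lem:norms}(a) in the Appendix and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:relmix}
\tfrac12\trel(P)\le\tau_P\le
\big\lceil 1+\tfrac12\log_2(1/\pi_{\min})\big\rceil\,\trel(P).
\end{equation}
When $\trel(P)$ is finite, summing the powers of $P^\dag$ shows that for
$f$ of mean zero the equation $u-P^\dag u=f$ has a solution of mean zero
with
\begin{equation}\label{eq:poisson}
\|u\|\le 2\,\trel(P)\,\|f\|.
\end{equation}

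\subsection{Invariance at prescribed times}

\begin{defin}
A time $t\ge0$ is a \emph{checkpoint} of the lift if $CA^tx=\pi$ for every
distribution $x$ with $Cx=\pi$.
\end{defin}

For a set $\T$ of positive integers, scenario $\scen{\T}$ consists of the
lifts for which every $t\in\T$ is a checkpoint. Two cases will recur:
\begin{itemize}
\item $\scen{\ge k}$: every $t\ge k$ is a checkpoint;
\item $\scen{k}$: the single time $k$ is required to be one.
\end{itemize}
Scenarios $(\mathsf{si})$ and $(\mathsf{sI})$ of \cite{ats} are the
extreme cases $\scen{\ge1}$ and $\scen{\emptyset}$.

\begin{prob}
Given $\T$, how much faster than its induced chain can a lift in
$\scen{\T}$ be?
\end{prob}

Our starting point is the linear algebra of \cite[Theorem~1]{ats}, applied
to a power of $A$.

\begin{lemma}\label{lem:lump}
A time $t$ is a checkpoint if and only if $CA^t=R_tC$. In that case
$R_{t+s}=R_tR_s$ for all $s\ge0$. Sums of checkpoints are checkpoints.
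\end{lemma}
\begin{proof}
Take a strictly positive distribution $x^*$ with $Cx^*=\pi$. If $Cv=0$,
then $x^*+\epsilon v$ is a distribution with marginal $\pi$ for small
$\epsilon$. At a checkpoint this forces $CA^tv=0$. Choosing $v=x-FCx$
gives $CA^t=R_tC$. The converse follows from $R_t\pi=\pi$. Multiplying
$CA^t=R_tC$ by $A^sF$ gives the second claim, and the third follows from
the definition.
\end{proof}

Let $\langle\T\rangle$ be the set of finite sums of elements of $\T$,
including $0$. If $d=\gcd\T$, it contains all sufficiently large multiples
of $d$. In particular, two coprime checkpoints $a,b$ put the lift in
$\scen{\ge ab}$.

\subsection{Discussion of previous work}

The closest result is \cite[Theorem~1]{ats}, which settles
$\scen{\ge1}$; see also the later account \cite{ast}. Without invariance,
Chen, Lov\'asz and Pak \cite{clp} proved a conductance bound and showed
that lifting reduces the mixing time at best to about its square root.
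Related limits are known for continuous state spaces \cite{rs} and for
lifts of diffusions \cite{el1,grw}. These results make no use of
checkpoints, and on the cycle the conductance and square-root bounds give
only order $N$. We know of no earlier bound that improves on them in
$\scen{\ge k}$ or $\scen{k}$ for $k\ge2$.

Lemma~\ref{lem:lump} says that $A^t$ is strongly lumpable in the sense of
Kemeny and Snell \cite{ks}. This differs from higher-order lumpability
\cite{gt}, which asks the projected process to be a Markov chain of higher
order.

Two of our auxiliary lemmas adapt known results.
Lemma~\ref{lem:norms}(b) is a discrete-time form of Wei's quantitative
Gearhart--Pr\"uss theorem \cite{wei}, which Eberle and L\"orler \cite{el2}
use to relate relaxation times to singular value gaps \cite{cha}.
Lemma~\ref{lem:cycle} is a relaxation-time form of Gerencs\'er's theorem
\cite{ger} that chains on the cycle with uniform stationary distribution
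need order $N^2$ steps to mix. We prove both in the form needed here.

\section{Minimal acceleration of mixing:\\ invariance after a delay}
\label{sec:delay}

Let $\mathcal B_k(i)$ be the ball of radius $k$ around $i$ in $\G$, and put
\[ K=\max_i\ \pi(\mathcal B_k(i))/\pi_i . \]
Always $K\le1/\pi_{\min}$. For uniform $\pi$ and maximal degree $\Delta$,
we have $K\le(\Delta+1)^k$. Relative entropy, with natural logarithms, is
denoted $D(\cdot\|\cdot)$.

\begin{thm}\label{thm:delay}
Every lift in $\scen{\ge k}$ has the following properties.

(a) For every initialization,
\[ \sum_{t\ge k}\|p(t)-P^tp(0)\|_{TV}^2
   \le\frac{(k-1)^2}{2}\,D(p(0)\|\pi). \]

(b) For all $\epsilon,\delta\in(0,1)$,
\[ \tau_P(\epsilon+\delta)\le\tau_M(\epsilon)
   +\frac{17k^2}{\delta^2}\log\frac{6K}{\delta}. \]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:lump}, $p(t)=R_tp(0)$ and $R_{t+1}=R_tP$ for all
$t\ge k$. Hence
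\[ p(s+k)=R_kP^sp(0)\qquad(s\ge0). \]
So the memory acts only once, through the final factor $R_k$. We show that
this factor is close to $P^k$ on $P^sp(0)$, unless $P$ itself is
dissipating entropy around time $s$.

Let $h_s=P^sp(0)/\pi$ and $\varrho_s=p(s+k)/\pi$. By \eqref{eq:cond},
\begin{equation}\label{eq:two}
\begin{aligned}
\EE[h_s(X_j)\mid X_{j+1}]&=h_{s+1}(X_{j+1}),\\
\EE[h_s(X_0)\mid X_k]&=\varrho_s(X_k).
\end{aligned}
\end{equation}

(a) Put $d_s=\EE|h_s(X_0)-h_{s+1}(X_1)|$. By \eqref{eq:two}, the variable
$(\varrho_s-h_{s+k})(X_k)$ is the conditional expectation of
$h_s(X_0)-h_{s+k-1}(X_{k-1})$ given $X_k$. Telescoping and using
stationarity,
\begin{equation}\label{eq:tele}
2\|p(s+k)-P^{s+k}p(0)\|_{TV}\le\sum_{j=0}^{k-2}d_{s+j}.
\end{equation}
Both $h_s(X_0)$ and $h_{s+1}(X_1)$ are probability densities with respect
to the law of $(X_0,X_1)$. By \eqref{eq:two}, their relative entropy is
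\[ \EE\Big[h_s(X_0)\log\frac{h_s(X_0)}{h_{s+1}(X_1)}\Big]=H_s-H_{s+1}, \]
where $H_s=D(P^sp(0)\|\pi)$. Pinsker's inequality gives
$d_s^2\le2(H_s-H_{s+1})$, so $\sum_sd_s^2\le2H_0$. Now square
\eqref{eq:tele}, apply Cauchy--Schwarz and sum over $s$.

(b) To remove the dependence on $H_0$ we truncate at $\Lambda=2K/\delta$.
Let $h'_s=\min(h_s,\Lambda)$. Let $\varphi(u)=u\log u$ for $u\le\Lambda$,
continued by its tangent line for $u>\Lambda$, and put
$\Psi_s=\EE\varphi(h_s(X_0))$. Convexity and
$\varphi(u)\le u(1+\log\Lambda)$ give
\[ 0\le\Psi_s\le1+\log\Lambda. \]
Write $a=h_s(X_0)$ and $b=h_{s+1}(X_1)$, and let $a',b'$ be their
truncations. By \eqref{eq:two},
\[ \Psi_s-\Psi_{s+1}=\EE[\varphi(a)-\varphi(b)-\varphi'(b)(a-b)]. \]
When $b=0$, also $a=0$ almost surely, and the bracket is read as zero.
Otherwise the bracket is the integral of $|a-u|/u$ over those $u<\Lambda$
that lie between $a$ and $b$. Replacing $|a-u|$ by $|a'-u|$ shows that it
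is at least
\[ a'\log(a'/b')-a'+b'\ge(\sqrt{a'}-\sqrt{b'})^2 . \]
Since $\EE(\sqrt{a'}+\sqrt{b'})^2\le4$, Cauchy--Schwarz yields
$\EE|a'-b'|\le2\sqrt{\Psi_s-\Psi_{s+1}}$. Telescoping gives
\begin{equation}\label{eq:trunc}
\EE|h'_s(X_0)-h'_{s+k}(X_k)|\le2\sqrt{k(\Psi_s-\Psi_{s+k})}.
\end{equation}

The set $\{h_s>\Lambda\}$ has $\pi$-mass at most $1/\Lambda$. The set
$\mathcal U$ of nodes within distance $k$ of it thus has mass at most
$K/\Lambda=\delta/2$. If $X_k\notin\mathcal U$, locality implies
$h_s(X_0)=h'_s(X_0)$, so there
$\varrho_s(X_k)=\EE[h'_s(X_0)\mid X_k]$. A distribution with density $h$
is at total variation distance $\EE(1-h(X_k))_+$ from $\pi$, and
truncating $h$ at $\Lambda\ge1$ does not change this expression. Splitting
according to whether $X_k\in\mathcal U$ and using \eqref{eq:trunc}, we get
\begin{multline*}
\|P^{s+k}p(0)-\pi\|_{TV}\le\|p(s+k)-\pi\|_{TV}\\
+\delta/2+2\sqrt{k(\Psi_s-\Psi_{s+k})}.
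\end{multline*}

Let $m=\lceil16k(1+\log\Lambda)/\delta^2\rceil$. One of the $m$ times
$s=\tau_M(\epsilon)+jk$, $0\le j<m$, satisfies
$\Psi_s-\Psi_{s+k}\le\delta^2/(16k)$. For this $s$ the right-hand side is
at most $\epsilon+\delta$. The distance from $P^tp(0)$ to $\pi$ is
nonincreasing and $p(0)$ is arbitrary, so
$\tau_P(\epsilon+\delta)\le\tau_M(\epsilon)+mk$. Finally,
$1+\log\Lambda\le\log(6K/\delta)$, which gives the stated bound on $mk$.
\end{proof}

\emph{Remark:} The coefficient of $\tau_M$ in (b) is exactly one, and $P$
need be neither reversible nor lazy. For fixed $k$ and $\delta$, bounded
degree and uniform target, even a gain of one percent is therefore
impossible once the mixing time is large, up to the slack $\delta$ in
accuracy.

\section{Results on General Sets of Checkpoints}\label{sec:general}

\subsection{A bound in terms of the gaps between checkpoints}

\begin{thm}\label{thm:gaps}
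Let $\ell(t)$ be the distance from $t$ to $\langle\T\rangle$. Every lift
in $\scen{\T}$ satisfies
\[ \trel(P)\le24\,W,\qquad W=\sum_{t=0}^{\tau_M-1}\big(1+2\ell(t)\big). \]
\end{thm}

\begin{proof}
We follow the autocorrelation of a slow mode of $P$ along the lift. Its
slope is small at each checkpoint and can change only gradually in between.

Let $\gamma$ be the minimum of $\|\check Pf-\lambda f\|$ over complex
$\lambda$ with $|\lambda|=1$ and functions $f$ of mean zero and norm one.
Fix a minimizing pair and put $Y_t=\lambda^tf(X_t)$. By \eqref{eq:cond},
\[ r_t:=\EE\big[Y_s\overline{Y_{s+t}}\big]
   =\lambda^{-t}\langle\check R_tf,f\rangle \]
does not depend on $s$. At a checkpoint $t$ we have $R_{t+1}=R_tP$, so
\begin{equation}\label{eq:slope}
|r_{t+1}-r_t|=|\langle\check R_t(\check Pf-\lambda f),f\rangle|\le\gamma .
\end{equation}
The case $t=0$ gives, for every $s$,
\[ \EE|Y_{s+1}-Y_s|^2=2\,\mathrm{Re}(r_0-r_1)\le2\gamma. \]
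Hence, for all $t\ge1$, Cauchy--Schwarz yields
\begin{align*}
|r_{t+1}-2r_t+r_{t-1}|
&=\big|\EE\big[(Y_1-Y_0)\overline{(Y_{t+1}-Y_t)}\big]\big|\\
&\le2\gamma .
\end{align*}
Starting from \eqref{eq:slope} at the nearest point of
$\langle\T\rangle$, we obtain $|r_{t+1}-r_t|\le\gamma(1+2\ell(t))$ for all
$t\ge0$.

Now $r_0=1$, while $|r_{\tau_M}|\le\|R_{\tau_M}\|_0\le1/\sqrt2$ by
Lemma~\ref{lem:norms}(a). Thus $\gamma W\ge1-1/\sqrt2$.
Lemma~\ref{lem:norms}(b) then gives
$\trel(P)\le2\lceil2\sqrt3(2+\sqrt2)W\rceil\le24W$.
\end{proof}

A gap of length $g$ between consecutive points of $\langle\T\rangle$
contributes at most $g+2\lfloor g^2/4\rfloor\le g^2$ to $W$. For
$\T=\emptyset$ we get $W=\tau_M^2$, which is the familiar square-root
limit. For the other scenarios we obtain the following.

\begin{cor}\label{cor:gaps}
In $\scen{\ge k}$ and in $\scen{k}$ we have, respectively,
\begin{align*}
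\trel(P)&\le24\,\tau_M+12k^2,\\
\trel(P)&\le24(k+1)\,\tau_M .
\end{align*}
More generally, let $d=\gcd\T$, and choose $k_0$ such that
$k_0,k_0+d,k_0+2d,\ldots$ all lie in $\langle\T\rangle$. In $\scen{\T}$,
\[ \trel(P)\le24(d+1)\,\tau_M+12k_0^2 . \]
\end{cor}
\begin{proof}
For $t<k_0$ we have $\ell(t)\le\min(t,k_0-t)$, and these bounds sum to at
most $k_0^2/4$. For $t\ge k_0$ we have $\ell(t)\le\lfloor d/2\rfloor$. The
first two claims are the cases $(d,k_0)=(1,k)$ and $(k,0)$.
\end{proof}

\subsection{Scenarios where one checkpoint prevents a speedup}

Corollary~\ref{cor:gaps} leaves room for a factor $k$ in $\scen{k}$. That
room disappears when $R_k$ has a slowly varying eigenfunction.

\begin{thm}\label{thm:eigen}
Consider a lift in $\scen{k}$. Let $f$ be an eigenfunction of $R_k^\dag$
of mean zero and norm one, and let $\zeta>0$ satisfy
\[ \EE|f(X_1)-f(X_0)|^2\le\zeta\le\frac1{2k^2}. \]
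Then $\tau_M\ge1/(8\zeta)-k$.
\end{thm}

\begin{proof}
Let $\lambda$ be the eigenvalue and $\theta=1-|\lambda|^2$. We work in
$L^2(\hat\pi)$, where $U=A^\dag$ is a contraction, so that
$\mathsf n(v)=(\|v\|^2-\|Uv\|^2)^{1/2}$ is a seminorm. Put $g=f\circ\c$
and $b=Ug-g$. Lemma~\ref{lem:lump} gives $U^kg=\lambda g$, and hence
$U^kb=\lambda b$. Expanding the norms shows
\[ \mathsf n(g)^2+\|b\|^2=\EE|f(X_1)-f(X_0)|^2\le\zeta, \]
and telescoping shows
\[ \sum_{j<k}\mathsf n(U^jg)^2=\theta,\qquad
   \sum_{j<k}\mathsf n(U^jb)^2=\theta\|b\|^2\le\theta\zeta . \]
Since $U^jg=g+\sum_{i<j}U^ib$, we have
$\mathsf n(U^jg)\le\sqrt\zeta+\sqrt{j\theta\zeta}$ for $j<k$. Squaring and
summing gives $\theta\le2k\zeta+k^2\zeta\theta$, and so
$\theta\le4k\zeta$.

Let $m=\lceil\tau_M/k\rceil$. As $R_{mk}=R_k^m$,
Lemma~\ref{lem:norms}(a) gives $(1-\theta)^m\le1/2$. Therefore
$m\theta\ge1/2$, and $\tau_M\ge mk-k\ge1/(8\zeta)-k$.
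\end{proof}

\vspace{2mm}
\noindent\textbf{Example 1 (\emph{The cycle}):} Let $\G$ be the cycle on
$N\ge3$ nodes and let $\pi$ be uniform. Lemma~\ref{lem:cycle} shows that
$\trel(P)\ge N^2/2080$, whatever the ergodic flows. By
Corollary~\ref{cor:gaps}, every lift in $\scen{\ge k}$ satisfies
\[ \tau_M\ge\frac{N^2}{50000}-\frac{k^2}{2}. \]
This is at least $10^{-5}N^2$ when $k\le N/250$.

For $k=N$, a periodic clock lift of the kind used in \cite{ats} mixes
exactly in $N$ steps. Divide time into rounds of $\lfloor N/2\rfloor$
steps. In each round the walker draws a uniform displacement modulo $N$,
performs it along a shortest path, and waits for the round to end. From
any lifted node, a full round with a fresh displacement is completed
before time $N$. At any $t\ge N$ the position is this displacement plus an
independent variable, so $p(t)=\pi$. The lift is thus in $\scen{\ge N}$,
with $\tau_M\le N$.

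Hence the optimal mixing time drops from order $N^2$ to order $N$ while
the delay changes by only a constant factor. In particular, the term $k^2$
in Corollary~\ref{cor:gaps} has the right order.

Next consider a lift in $\scen{k}$ for which $R_k$ is circulant. By
$CA^k=R_kC$, this holds whenever the rotation of the cycle extends to a
symmetry of $A$. Let $u\mapsto\omega^u$, $u\in\mathbb R$, run around the
unit circle at constant speed with period $N$, so that
\begin{equation}\label{eq:omega}
|\omega^u-\omega^v|^2\le40(u-v)^2/N^2 .
\end{equation}
For $k\le N/9$, Theorem~\ref{thm:eigen} applies with $f_i=\omega^i$ and
$\zeta=40/N^2$. It gives $\tau_M\ge N^2/320-k$. \hfill$\square$

\subsection{Scenarios where lifting gains a factor of order $k$}

In view of the last example, one could suspect that the factor $k+1$ in
Corollary~\ref{cor:gaps} is an artifact of the proof. We now show that it
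is attained, up to a constant.

\begin{thm}\label{thm:carousel}
There is an absolute constant $c>0$ such that, for every $k\ge1$, scenario
$\scen{k}$ contains irreducible lifts of a complete graph with arbitrarily
large $\tau_M$ and
\[ 2\tau_P\ge\trel(P)\ge c\,k\,\tau_M . \]
\end{thm}

The lift stores $k$ coupled copies of a chain $S$ and displays them in
turn. An observer who looks every $k$ steps sees only $S$, so $k$ is a
checkpoint and the lift mixes as fast as $S$. The ergodic flows, however,
also record the passage from one copy to the next. We choose an $S$ that
owes its speed to a drift. We then occasionally arrange the copies along
closed walks that run against this drift, so as to cancel it in the
ergodic flows. The main difficulty is that the copies must stay close to
each other while they evolve.

We first describe a continuous-time version of $S$. Let $n\ge10$ and
$\V=\{0,\ldots,n\}^2$, with nodes $z=(a,b)$. Each of the following $n+2$
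maps is applied at rate one:
\begin{gather*}
g_u(a,b)=\big(a+\mathbf 1_{u\le b}-\mathbf 1_{u\le a},\,b\big),
\quad 1\le u\le n,\\
g_-(a,b)=(a,0),\qquad g_+(a,b)=(a,n).
\end{gather*}
Thus $a$ drifts towards $b$, and $b$ is reset to $0$ or $n$. The generator
acts on measures by $L\nu=\sum_g(g\nu-\nu)$, where $g\nu$ is the image of
$\nu$ under $g$. With $Z=(n+1)(n+2)$, define
\[ \pi^\circ(a,n)=\frac{a+1}{Z},\qquad\pi^\circ(a,0)=\frac{n-a+1}{Z}, \]
and $\pi^\circ=0$ elsewhere. Under $\pi^\circ$ the coordinate $a$ is
uniform.

A \emph{flow} is a real function $\nu$ on ordered pairs of distinct nodes.
Its \emph{net part} is $[\nu](z,z')=\nu(z,z')-\nu(z',z)$. We identify a
closed walk with the flow that counts its steps. A map $g$ acts on a flow
by moving both endpoints of each pair and discarding the pairs that merge.
In this way $L$ also acts on flows, and $[L\nu]=L[\nu]$. The flow of the
process itself is
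\[ q(z,z')=\pi^\circ(z)\,\#\{g:g(z)=z'\}. \]
The next two lemmas are proved in Appendix~\ref{app:process}. Their
constants $c_0,c_1>0$ are absolute.

\begin{lemma}\label{lem:doeblin}
The distribution $\pi^\circ$ is stationary. From any initial node, each
node $(j,n)$ with $n/2\le j\le3n/5$ has probability at least $c_0/n$ at
time $3$.
\end{lemma}

\begin{lemma}\label{lem:loops}
The operator $L$ is invertible on flows. There are closed walks $\Gamma_i$
of length at most $3n$ and weights $\kappa_i>0$ such that, for
$\sigma=\sum_i\kappa_i\Gamma_i$, the flow $\mu=-L^{-1}\sigma$ is
nonnegative and satisfies
\begin{gather}
[q+\mu](z,z')=0\quad\text{whenever }a\ne a',\label{eq:cancel}\\
\sum_{z\ne z'}(q+\mu)(z,z')\,(a-a')^2\le c_1n.\label{eq:energy}
\end{gather}
Here $a$ and $a'$ are the first coordinates of $z$ and $z'$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:carousel}]
The first inequality is \eqref{eq:relmix}. For $k<30$, take a slow
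symmetric two-state chain as its own lift; it has $\trel(P)=\tau_M$. So
assume $k\ge30$, and put $n=\lfloor k/3\rfloor$. Let $\eta>0$ be small.
In this proof $O(\cdot)$ refers to $\eta\to0$ with $k$ fixed, while
$c_2,c_3$ are absolute constants.

\emph{Construction.} Pad each $\Gamma_i$ to a cyclic sequence of exactly
$k$ nodes by repeating one node in place. Take $\hat\V=\V^k$ and
$\c(z_0,\ldots,z_{k-1})=z_0$. A step of $A$ begins with one of the
following mutually exclusive updates.
\begin{itemize}
\item For each of the $n+2$ maps, with probability $\eta$, apply it to all
$k$ entries.
\item For each $i$ and each of the $k$ cyclic shifts of $\Gamma_i$, with
probability $\eta^2\kappa_i$, overwrite the tuple by that shift.
\item For each $z\in\V$, with probability $\eta^2$, overwrite the tuple by
$(z,\ldots,z)$.
\item With the remaining probability, do nothing.
\end{itemize}
The step ends with the rotation
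$(z_0,\ldots,z_{k-1})\mapsto(z_1,\ldots,z_{k-1},z_0)$. By the third item
there is a unique closed class, and it contains all constant tuples. We
restrict $A$ to this class, which makes the lift irreducible.

\emph{Invariance and mixing.} Given the whole tuple, each entry is updated
according to one and the same strictly positive stochastic matrix
\[ S=I+\eta L+O(\eta^2). \]
Let the target $\pi$ be its stationary distribution. From the tuple
$(z_0,\ldots,z_{k-1})$ we get $p(t)=S^te_{z_{t\bmod k}}$. Consequently
$CA^k=S^kC$, the time $k$ is a checkpoint, and $\tau_M$ is the mixing time
of $S$. It tends to infinity as $\eta\to0$.

Since $S^{\lceil3/\eta\rceil}\to e^{3L}$, Lemma~\ref{lem:doeblin} shows
that for small $\eta$ all columns of this power dominate a common measure
of mass $c_0/40$. Hence
\begin{equation}\label{eq:fast}
\tau_M\le c_2/\eta .
\end{equation}
The same lemma shows that $L$ is invertible on measures of total mass
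zero. As $L\pi=O(\eta)$, we get $\pi=\pi^\circ+O(\eta)$.

\emph{Ergodic flows.} The rotation commutes with the update. The unique
stationary law $\hat\pi$ is therefore invariant under the rotation, and
hence under the update alone. Let $\nu$ be the law of $(z_0,z_1)$ under
$\hat\pi$, restricted to distinct pairs. If $\chi=O(\eta^2)$ is the total
probability of overwriting, stationarity reads
\[ \eta L\nu-\chi\nu+\eta^2\sigma=0 . \]
Thus $\nu=\eta\mu+O(\eta^2)$. Now $X_0=z_0$, and $X_1$ is obtained from
$z_1$ by one step of $S$. For $z\ne z'$, the probability $Q(z,z')$ that
$(X_0,X_1)=(z,z')$ therefore satisfies
\begin{equation}\label{eq:Q}
Q=\eta(q+\mu)+O(\eta^2),\qquad Q(z,z')\ge\eta^2\pi(z).
\end{equation}
The term $\eta q$ comes from $z_1=z$, the term $\eta\mu$ from $z_1=z'$,
and the inequality from the third update.

\emph{The induced chain is slow.} For real functions put
\[ \mathcal E(u,v)=\tfrac12\sum_{z\ne z'}
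   Q(z,z')\big(u(z)-u(z')\big)\big(v(z)-v(z')\big). \]
Let $f$ be the coordinate $a$ minus its mean under $\pi$. As $\eta\to0$,
$\|f\|^2\to n(n+2)/12$. For small $\eta$, this together with
\eqref{eq:energy} and \eqref{eq:Q} gives
\[ \|f\|^2\ge n^2/12,\qquad\mathcal E(f,f)\le c_1n\eta . \]
Let $u$ of mean zero solve $u-P^\dag u=f$. By \eqref{eq:poisson},
\[ \mathcal E(u,u)=\langle u,f\rangle\le2\,\trel(P)\|f\|^2 . \]
Using $\sum_{z'}[Q](z,z')=0$, we can write
$\|f\|^2=\langle f,u-P^\dag u\rangle$ as
\begin{equation}\label{eq:split}
\mathcal E(f,u)
+\tfrac12\sum_{z\ne z'}[Q](z,z')\,u(z)\big(f(z')-f(z)\big).
\end{equation}
By \eqref{eq:cancel} and \eqref{eq:Q}, the last sum is
$O(\eta^2)\max|u|$. The inequality in \eqref{eq:Q} at $z=(0,0)$, where
$\pi^\circ>0$, bounds every $|u(z')-u(0,0)|$ by
$O(\eta^{-1})\sqrt{\mathcal E(u,u)}$. Since $u$ has mean zero, the same
bound holds for $\max|u|$. Cauchy--Schwarz in \eqref{eq:split} now gives,
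for small $\eta$,
\begin{align*}
\|f\|^2&\le\big(\sqrt{c_1n\eta}+O(\eta)\big)\sqrt{\mathcal E(u,u)}\\
&\le2\sqrt{c_1n\eta}\,\sqrt{2\,\trel(P)}\,\|f\| .
\end{align*}
Hence $\trel(P)\ge c_3n/\eta$. Together with \eqref{eq:fast} and
$n\ge k/4$, this proves the theorem.
\end{proof}

We can now answer Problem~1 in the regime of large mixing times. Define
the \emph{asymptotic speedup} of a scenario as
\[ \Sigma(\T)=\lim_{T\to\infty}\ \sup_{\tau_M\ge T}\
   \frac{\trel(P)}{\tau_M}, \]
where the supremum runs over all graphs, targets and lifts in $\scen{\T}$.

\begin{cor}\label{cor:gcd}
For every nonempty set $\T$ of positive integers,
\[ c\,\gcd\T\le\Sigma(\T)\le48\gcd\T . \]
\end{cor}
\begin{proof}
The upper bound follows from Corollary~\ref{cor:gaps}. For the lower
bound, apply Theorem~\ref{thm:carousel} with $k=\gcd\T$. All multiples of
$k$ are then checkpoints, so these lifts belong to $\scen{\T}$.
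\end{proof}

\section{Summary and Perspective}\label{sec:summary}

For lifts that must mix from every initialization, the obstruction found
in \cite{ats} survives a substantial weakening of invariance. A transient
of fixed length yields only an additive gain. For a general fixed set of
checkpoints, the asymptotic speedup over the induced chain has the order
of their greatest common divisor. Table~\ref{tab:1} lists the bounds.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Scenario}&\textbf{Bound on $\trel(P)$}&\textbf{Order attained in}\\
\hline
$\scen{\ge k}$&$24\tau_M+12k^2$&Example 1\\
\hline
$\scen{k}$&$24(k+1)\tau_M$&Theorem \ref{thm:carousel}\\
\hline
$\scen{\T}$, $d=\gcd\T$&$24(d+1)\tau_M+O_\T(1)$&Corollary \ref{cor:gcd}\\
\hline
\end{tabular}
\vspace{1mm}
\caption{}\label{tab:1}
\end{table}

Several questions remain open. We have not determined whether the factor
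$\log K$ in Theorem~\ref{thm:delay}(b) is needed. The construction in
Theorem~\ref{thm:carousel} beats its own induced chain, which is not
reversible. We do not claim a factor $k$ over a reversible induced chain,
nor over the best non-lifted chain on the graph. The cycle is a natural
test for the latter question. With a single checkpoint $k\le N/9$, our
lower bound there has order $N^2$ for rotation-invariant lifts, but only
order $N^2/k$ for arbitrary ones.

\appendix

\subsection{Basic estimates on relaxation times}

\begin{lemma}\label{lem:norms}
Let $R$ be stochastic with $R\pi=\pi$.

(a) If $\|Re_i-\pi\|_{TV}\le1/4$ for all $i$, then $\|R\|_0^2\le1/2$.

(b) Let $\gamma>0$. If $\|\check Rf-\lambda f\|\ge\gamma\|f\|$ for all
$|\lambda|=1$ and all $f$ of mean zero, then
$\trel(R)\le2\lceil2\sqrt3/\gamma\rceil$.
\end{lemma}
\begin{proof}
(a) The number $\|R\|_0^2$ is an eigenvalue of $R^\dag\check R$ with an
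eigenfunction $f$ of mean zero. We have
$R(\pi f)=\sum_i\pi_if_i(Re_i-\pi)$, so $\check R$ multiplies the
$L^1(\pi)$ norm of $f$ by at most $1/2$. The operator $R^\dag$ does not
increase that norm.

(b) Fix $f$ of mean zero and an integer $m\ge1$. Put
$w_t=\min(t,2m-t)$ and $u_t=w_t\check R^tf$ for $0\le t\le2m$, and
$u_t=0$ for all other integers $t$. The hypothesis applied to
$\sum_t\lambda^{-t}u_t$, followed by Parseval's identity, gives
\[ \gamma^2\sum_t\|u_t\|^2\le\sum_t\|u_{t+1}-\check Ru_t\|^2
   \le2m\|f\|^2 . \]
Moreover $\|u_t\|\ge w_t\|\check R^{2m}f\|$ and $\sum_tw_t^2\ge2m^3/3$.
Hence $\|R^{2m}\|_0\le\sqrt3/(\gamma m)$.
\end{proof}

\begin{lemma}\label{lem:cycle}
Every chain $P$ on the cycle with $N\ge3$ nodes and uniform stationary
distribution has $\trel(P)\ge N^2/2080$.
\end{lemma}
\begin{proof}
Assume that $T=\trel(P)$ is finite. Put $a_i=P_{i+1,i}$ and
$b_i=P_{i,i+1}$. By stationarity $J=a_i-b_i$ is independent of $i$, and
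after a reflection $J\ge0$. With $\nabla f_i=f_{i+1}-f_i$,
\begin{equation}\label{eq:gen}
(P^\dag f-f)_i=a_i\nabla f_i-b_{i-1}\nabla f_{i-1}.
\end{equation}

\emph{Case $JN\le80$.} Let $g_i=\omega^i-\omega^{i-1}$, so that
$\|g\|^2\le40/N^2$ by \eqref{eq:omega}. Solve $P^\dag f-f=g$ with
$\|f\|\le2T\|g\|$, and put $y_i=b_i\nabla f_i$. By \eqref{eq:gen},
$y_i+Jf_{i+1}$ equals $\omega^i$ plus a constant, so its norm is at least
one. Also
\[ \|y\|^2\le\frac1{2N}\sum_i(a_i+b_i)|\nabla f_i|^2
   =-\mathrm{Re}\langle g,f\rangle\le2T\|g\|^2 . \]
Thus $1\le\sqrt{80T}/N+13JT/N$. One of the two terms is at least $1/2$,
and either way $T\ge N^2/2080$.

\emph{Case $JN>80$.} Unroll the cycle onto $\mathbb Z$. The drift
$a_i-b_{i-1}$ has mean $J$. By \eqref{eq:poisson}, we can add a periodic
function to $i\mapsto i$ to obtain a real $u$ with $P^\dag u-u=J$. The
periodic sequence $d_i=\nabla u_i$ has mean one and satisfies
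\[ a_id_i=J+b_{i-1}d_{i-1}. \]
Some $d_i$ is positive, so by this recursion all are. At an index
maximizing $b_id_i$ we have $J(1-d_i)=b_id_i-b_{i-1}d_{i-1}\ge0$, so the
maximum is at most $b_i\le1-J$. Hence $a_id_i\le1$ and $b_id_i\le1$ for
all $i$, and $\frac1N\sum_i(a_i+b_i)d_i^2\le2$.

Along the chain $P$ started uniformly, $u$ minus $Jt$ is therefore a
martingale whose increments have mean square at most $2$. The function
$f_i=\omega^{u_i}$ is well defined on the cycle, and \eqref{eq:omega}
gives
\[ \|(P^\dag)^tf-\omega^{Jt}f\|^2\le80t/N^2 . \]
Let $m$ be the mean of $f$. By orthogonality, this inequality holds
separately for $m$ and for $f-m$. For $t=\lceil N/(4J)\rceil\le N/J$ we
have $|1-\omega^{Jt}|^2\ge2$, so $|m|^2\le40/(JN)\le1/2$. Thus
$\|f-m\|^2\ge1/2$. For $t=T$ we get $\|f-m\|^2/4\le80T/N^2$, and hence
$T\ge N^2/640$.
\end{proof}

\subsection{Building blocks for the lift of Theorem~\ref{thm:carousel}}
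\label{app:process}

\begin{proof}[Proof of Lemma~\ref{lem:doeblin}]
Under $Z\pi^\circ$, the inflow at $(a,n)$ is $a(n-a+1)+(n-a+1)$ and the
outflow is $(a+1)(n-a)+(a+1)$. These agree. The symmetry
$(a,b)\mapsto(n-a,n-b)$ permutes the maps and gives the balance at
$(a,0)$. No mass enters the other rows.

With probability $e^{-1}(1-e^{-1})$, the map $g_-$ is applied during
$[0,1]$ and $g_+$ is not, so that $b=0$ at time $1$. Condition on the node
reached. While $b\in\{0,n\}$, the coordinate $a$ evolves as the sum of $n$
bits, each independently reset to $b/n$ at rate one.

Consider the event that during $[1,3]$ the map $g_-$ is not applied and
$g_+$ is applied exactly once, at time $3-s$. It has density $e^{-4}$ in
$s\in[0,2]$. Given $s$, the bits $\beta_i$ at time $3$ are independent,
each with mean $y$ or $y+e^{-2}$, where $y=1-e^{-s}$. Let
$G(y)=\Pr(a\ge j)$ under this law. Then
$G'(y)=\sum_i\Pr(a-\beta_i=j-1)$, and
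\[ j\Pr(a=j)=\sum_i\EE[\beta_i]\Pr(a-\beta_i=j-1)\ge yG'(y). \]
Since $ds\ge dy$ and $1-e^{-2}>0.8$, we get
\[ \int_0^2\Pr(a=j)\,ds\ge\frac{G(0.8)-G(0.1)}{10n}. \]
For $n/2\le j\le3n/5$, Markov's inequality applied to $a$ and to $n-a$
gives $G(0.1)\le0.48$ and $G(0.8)\ge0.5$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loops}]
\emph{1) Pairs contract.} Apply the same maps to $z$ and $z'$, and write
$\alpha=a-a'$ and $\beta=b-b'$. The map $g_u$ changes $\alpha$ by
\[ \xi_u=(\mathbf 1_{u\le b}-\mathbf 1_{u\le b'})
        -(\mathbf 1_{u\le a}-\mathbf 1_{u\le a'}). \]
We have $\sum_u\xi_u=\beta-\alpha$. As $\alpha,\beta$ are integers, we
also have $\sum_u\xi_u^2\le|\alpha|+3|\beta|\le\alpha^2+3\beta^2$. The
drift of $\alpha^2$ is thus at most
\[ 2\alpha(\beta-\alpha)+\alpha^2+3\beta^2\le-\alpha^2/2+5\beta^2, \]
and the drift of $\beta^2$ is $-2\beta^2$. So
$\Theta=2\alpha^2+6\beta^2$ has drift at most
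$-\alpha^2-2\beta^2\le-\Theta/3$.

It follows that $e^{tL}$ decays exponentially on flows, and that
$-L^{-1}=\int_0^\infty e^{tL}dt$ preserves nonnegativity. For any flow
$\sigma\ge0$ and $\mu=-L^{-1}\sigma$, the drift bound gives
\begin{equation}\label{eq:green}
\sum_{z\ne z'}\mu\,\alpha^2\le\sum_{z\ne z'}(-L\mu)\,\Theta
=\sum_{z\ne z'}\sigma\,\Theta .
\end{equation}

\emph{2) A circulation that cancels the drift.} Let $h_{a,b}$ and
$v_{a,b}$ be the net parts of a unit flow from $(a,b)$ to $(a+1,b)$ and to
$(a,b+1)$, respectively. Put
\[ j_a=\frac{(a+1)(n-a)}{Z},\qquad w_a=j_{a-1}-j_a=\frac{2a-n}{Z}. \]
On pairs with $a\ne a'$, the net flow $[q]$ equals
$\sum_aj_a(h_{a,n}-h_{a,0})$. Define
\[ B=\sum_{a=0}^{n-1}j_a(h_{a,0}-h_{a,n})
    +\sum_{a=0}^{n}\sum_{b=0}^{n-1}w_av_{a,b}. \]
Then $[q]+B$ vanishes on pairs with $a\ne a'$. Moreover $B$ is a
circulation: it is the net part of the sum, with weights $j_a$, of the
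counterclockwise boundaries of the strips $[a,a+1]\times[0,n]$. Maps send
closed walks to closed walks, so $LB$ is a circulation too.

\emph{3) Maintaining $B$ is cheap.} For a net flow, let $|\cdot|$ be the
sum of its positive values. This is a norm that the maps do not increase.
From $j_a\le1/4$ and $|w_a|\le n/Z$ we get $|B|\le2n$. Although $L$ is a
sum over $n+2$ maps, we claim that
\begin{equation}\label{eq:LB}
|LB|\le26n .
\end{equation}
The two maps $g_\pm$ contribute at most $4|B|\le8n$.

On the bottom row,
\[ \sum_u(g_uh_{a,0}-h_{a,0})=a\,h_{a-1,0}-(a+1)h_{a,0}. \]
After summing with weights $j_a$, the coefficient of $h_{a,0}$ is
$-(a+1)w_{a+1}$, of modulus at most one. The top row is symmetric. The two
rows contribute at most $2n$.

The map $g_{b+1}$ turns $v_{a,b}$ into a diagonal unit step. Over all
$(a,b)$, these terms contribute at most $2|B|\le4n$. Among the other maps
$g_u$, exactly $m^+_a=(b-a)_+$ shift $v_{a,b}$ to the right, exactly
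$m^-_a=(a-b-1)_+$ shift it to the left, and the rest fix it. The resulting
coefficient of $v_{a,b}$ is
\[ (w_{a-1}m^+_{a-1}-w_am^+_a)+(w_{a+1}m^-_{a+1}-w_am^-_a), \]
where terms with an index outside $\{0,\ldots,n\}$ are omitted. We have
$|w_a|\le1/n$ and $m^\pm_a\le n$, and their increments in $a$ are at most
$2/n^2$ and $1$ in modulus. So the coefficient has modulus at most $6/n$
for $0<a<n$, and at most $3$ for $a\in\{0,n\}$. These terms contribute at
most $12n$, which proves \eqref{eq:LB}.

\emph{4) Short closed walks.} Call a step \emph{short} if it changes each
coordinate by at most one. The computation above shows that $LB$ is
supported on short steps. The positive part of the circulation $-LB$ is
thus a positive combination of directed cycles of short steps, of total
weighted length $|LB|$.

For each node, fix a path of at most $n$ short steps from $(0,0)$ to it.
Cut each cycle of length $m>n$ into $\lceil m/n\rceil\le2m/n$ arcs of
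length at most $n$. Close each arc through $(0,0)$ using the fixed paths
of its two endpoints. The added paths cancel in the net part, and the
total length grows at most fivefold.

We obtain $\sigma=\sum_i\kappa_i\Gamma_i$, with closed walks of length at
most $3n$, such that $[\sigma]=-LB$ and $\sigma$ has total mass at most
$130n$. Then $[\mu]=-L^{-1}[\sigma]=B$, which gives \eqref{eq:cancel}. On
short steps $\Theta\le8$, so \eqref{eq:green} gives
$\sum\mu\,\alpha^2\le1040n$. Since $\sum q\,\alpha^2=2\sum_aj_a\le n/2$,
inequality \eqref{eq:energy} holds with $c_1=1041$.
\end{proof}

\end{document}
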